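# CoalFair: Certifying Fairness between Local and Global in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair federated learning (FL) usually constrains a classifier on each client (*local fairness*) and on the union of all clients (*global fairness*). With $n$ clients, these are $n+1$ of the $2^n-1$ coalitions on which the classifier may be deployed. We ask how many linear fairness constraints are needed to control **all** coalitions up to a factor $\Lambda\ge1$. The answer is governed by the ratio $\kappa$ between the largest and smallest client sizes. For all $n$, $\kappa$ and $\Lambda$, the worst-case number $K$ of constraints satisfies
$$\log K\asymp \log n+\frac{k}{\Lambda}\log\Big(1+\frac{n}{k\Lambda}\Big),\qquad k=\min\Big\{n,\frac{\kappa\Lambda}{\Lambda-1}\Big\}.$$
The upper bound is attained by coalitions chosen from group head counts alone. The lower bound holds for arbitrary linear constraints. We also find the exact factor certified by coalitions of bounded size, and show that exactly $2n-1$ constraints are needed before any finite factor is possible. Finally, we give a fully polynomial approximation scheme for the Bayes optimal classifier that is fair on every coalition, although exact verification is coNP-complete.

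## 1 Introduction

Two notions of group fairness dominate the FL literature. **Local fairness** compares sensitive groups inside one client, and **global fairness** compares them in the pooled population. Neither implies the other (Hamman and Dutta 2024). LoGoFair (Zhang et al. 2025a) therefore imposes both. It writes each as a *composite linear disparity*, a maximum of finitely many linear terms, and derives the Bayes optimal classifier with multipliers for every term.

Many populations lie between these two levels. Clients leave a federation, hospitals merge, and a regulator sees only the clients in its region. **Coalition fairness** asks for a small disparity on every set of clients.

This is a stronger requirement. Take four equally large clients in which one group has shares $0.9,0.9,0.1,0.1$. Accept everybody at clients 1 and 3, and nobody at clients 2 and 4. Local and global demographic parity hold exactly. Yet the disparity is $0.38$ if client 3 leaves, and $0.8$ on the coalition $\{1,4\}$.

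Extending LoGoFair to coalitions raises two challenges (CH).

**CH1:** *There are exponentially many constraints.* How many terms must a composite linear disparity have in order to stand in for all of them?

**CH2:** *The worst coalition is hard to locate.* A disparity is a difference of two ratios, and the ratios nearly cancel for the classifiers of interest.

We address both with a framework called CoalFair. For **CH1**, we use that the numerator of a disparity is a quadratic form in the coalition, and that this form vanishes on a subspace determined by head counts. This reduces the problem to a linear one, which we sparsify. For **CH2**, we choose coordinates in which rounding errors are proportional to the disparity itself.

Our contributions are the following.

- We determine the number of constraints needed, up to a constant in the exponent, for all $n$, $\kappa$ and $\Lambda$ (Theorem 1).
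- We find the exact factor certified by the coalitions of size at most $j$ (Theorem 2).
- We show that $2n-1$ explicit coalitions certify a factor $6\kappa+7$, and that fewer constraints certify no finite factor under demographic heterogeneity (Theorem 3).
- We approximate the Bayes optimal coalition-fair classifier in polynomial time, and prove that some slack is unavoidable (Theorem 4).

## 2 Related work

### Group Fairness in Machine Learning

Kearns et al. (2018) enforce fairness on exponentially many subgroups, discounting each violation by the subgroup's mass. Our coalitions are not discounted. Mandal et al. (2020) enforce fairness under reweightings of the records. They use an exponentially large net of weights and an oracle with additive error that guesses the group marginals. We borrow the idea of guessing marginals. Our weights are restricted to whole clients, and our guarantees are multiplicative.

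In statistics, Geng et al. (2001) study *uniform nonconfounding*, meaning the absence of confounding on every union of strata. Our statement for zero tolerance is of this type, and we claim novelty only for the quantitative results.

### Fair Federated Learning

Duan et al. (2025) and Zhang et al. (2025b) treat local and global fairness with many classes. Xue and Yu (2026) study fair federated classification under differential privacy. Du et al. (2021) protect against an unknown test distribution by reweighting. We know of no earlier work on the number of constraints needed for all coalitions.

### Approximation by Polytopes

CH1 asks for an approximation of a symmetric polytope by one with few facets. The best general bound we know is that of Barvinok (2014). For $2\le\Lambda\le\sqrt n$ it gives $n^{O(1)}\exp(O(n\Lambda^{-2}\log\Lambda))$ constraints. For our polytope, Theorem 1 removes the factor $\log\Lambda$. When $\kappa$ is bounded and $\Lambda>1$ is fixed, it replaces an exponential bound by a polynomial one. It also supplies matching lower bounds.

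We use barycentric spanners (Awerbuch and Kleinberg 2004), and $\varepsilon$-nets in the manner of Naszódi (2019). Testing facets against random vectors is a standard source of lower bounds in convex geometry. Approximation schemes for sums of positive ratios are known (Mittal and Schulz 2013); the additional difficulty in Theorem 4 is cancellation.

## 3 Preliminaries

### Fairness Notion

Let $(X,A,Y,C)$ consist of features, a sensitive attribute $A\in\{-1,1\}$, a label $Y\in\{0,1\}$ and a client $C\in[n]$, where $n\ge2$. A classifier $h(x,a,c)\in[0,1]$ gives the probability of predicting 1. Its misclassification risk is $\mathcal R(h)$, and the Bayes score is $\eta=P(Y=1\mid X,A,C)$. Define the **masses** and **rates**
$$p_c=P(A=1,C=c),\qquad q_c=P(A=-1,C=c),$$
$$r_c=\mathbb E[h\mid A=1,C=c],\qquad s_c=\mathbb E[h\mid A=-1,C=c].$$
All masses are assumed positive. Write $y(S)=\sum_{c\in S}y_c$ for any vector $y$. The demographic parity (DP) disparity of a nonempty coalition $S\subseteq[n]$ is
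$$\mathscr D_S(h)=\frac{\sum_{c\in S}p_cr_c}{p(S)}-\frac{\sum_{c\in S}q_cs_c}{q(S)}.$$
Equalized odds consists of two such quantities, one conditional on each label. The upper bounds in Theorems 1–3 apply to each of them, with the conditional masses.

### Fairness in Federated Learning

Set
$$\mathcal M_j(h)=\max_{1\le|S|\le j}|\mathscr D_S(h)|,\qquad \mathcal M(h)=\mathcal M_n(h).$$
Local fairness bounds $\mathcal M_1$, global fairness bounds $|\mathscr D_{[n]}|$, and coalition fairness bounds $\mathcal M$.

The **imbalance** of a federation is $\max_c(p_c+q_c)/\min_c(p_c+q_c)$. The federation is **heterogeneous** if the odds $p_c/q_c$ are not all equal.

**Definition 1 (Certificate).** Linear functionals $L_1,\dots,L_K$ of $h$ form a *$\Lambda$-certificate* if every classifier satisfies
$$\max_i|L_i(h)|\le\mathcal M(h)\le\Lambda\max_i|L_i(h)|.$$
We write $K(n,\kappa,\Lambda)$ for the least $K$ such that every federation with $n$ clients and imbalance at most $\kappa$ has a $\Lambda$-certificate of size at most $K$.

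## 4 CoalFair

### Overview

Let $\mathcal R^*(\delta)=\min\{\mathcal R(h):\mathcal M(h)\le\delta\}$. Given a $\Lambda$-certificate, minimize the risk subject to $|L_i(h)|\le\delta$ for all $i$. By Definition 1, the solution has risk at most $\mathcal R^*(\delta)$ and disparity at most $\Lambda\delta$ on every coalition. When the $L_i$ are coalition disparities, this is an instance of the LoGoFair program with $K$ terms of global type.

We first study certificates, which are fixed in advance. We then let the server choose its constraints during optimization.

### Optimal fairness certificates

**Theorem 1 (Size of a certificate).** *Let $n\ge2$, $\kappa\in[1,\infty]$ and $1\le\Lambda<\infty$. Put*
$$k=\min\Big\{n,\frac{\kappa\Lambda}{\Lambda-1}\Big\},\qquad E=\frac k\Lambda\log\Big(1+\frac n{k\Lambda}\Big),$$
*with $k=n$ when $\Lambda=1$. There are absolute constants $c_0,C_0>0$ such that*
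$$\max\{2n-1,\ \tfrac14e^{c_0E}\}\le K(n,\kappa,\Lambda)\le C_0\,n^3e^{C_0E}.$$
*In particular, $\log K\asymp\log n+E$. The upper bound is attained by the disparities of a family of coalitions that depends on the distribution only through the masses.* (Proof in **Appendix B**.)

**Remark.** The lower bound does not rely on extreme demographics or tiny tolerances. For $\Lambda\ge2$, the exponential bound uses group shares $1/3$ and $2/3$. Its witnesses have rates in $\{0,\frac12,1\}$, are exactly locally fair, and have disparity at least $1/48$ on some coalition. Restricting attention to Bayes optimal classifiers does not help: by taking $X=Y$, any vector of rates can be made that of a zero-risk classifier.

Two explicit families admit more precise statements.

**Theorem 2 (Small coalitions).** *If the imbalance is at most $\kappa$ and $2\le j\le n$, then*
$$\mathcal M\le\Gamma\,\mathcal M_j,\qquad \Gamma=1+\frac{2\kappa(n-j)}{(j-1)(\kappa+n-1)}.$$
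*The constant is best possible for every $(n,j,\kappa)$. For $\kappa=\infty$ it is $(2n-j-1)/(j-1)$.*

For the second family, choose clients $\ell$ and $u$ with the smallest and largest odds $p_c/q_c$. Let $\omega\ge1$ be the ratio of their odds. Pair $\ell$ with $u$. Pair every other client with whichever of $\ell,u$ is farther from it in log-odds. The **anchor family** consists of these $n-1$ pairs and the $n$ singletons.

**Theorem 3 (The threshold $2n-1$).** *In a heterogeneous federation of imbalance $\kappa$, the anchor family is a $(6\kappa+7)$-certificate. No list of fewer than $2n-1$ linear functionals is a $\Lambda$-certificate for any finite $\Lambda$.*

Both theorems are proved in **Appendix A**.

### Federated Post-Processing Procedure

Suppose the masses are rational. Suppose also that on each cell $\{A=a,C=c\}$ the score takes finitely many rational values with rational probabilities, as on a validation set.

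**Theorem 4 (Bayes optimal coalition-fair classifier).** *Let $\varepsilon,\delta,\gamma\in(0,1]$ be rational.*

1. *Given the masses and rational rates, a coalition with $|\mathscr D_S|\ge\mathcal M/(1+\varepsilon)$ can be found in time polynomial in the input length and $1/\varepsilon$.*
2. *A classifier with $\mathcal M(h)\le(1+\varepsilon)\delta$ and $\mathcal R(h)\le\mathcal R^*(\delta)+\gamma$ can be found in time polynomial in the input length, $1/\varepsilon$ and $\log(1/(\gamma\delta))$. It thresholds $\eta$ on each cell. The procedure takes $O(n^2\log(n/(\gamma\delta)))$ rounds, with $O(1)$ numbers exchanged per client and round.*
3. *Deciding whether $\mathcal M\le\delta$ is coNP-complete, even with imbalance 1. Unless $\mathrm P=\mathrm{NP}$, the guarantee of part 2 with $\varepsilon=0$ cannot be met in time polynomial in the input length and $\log(1/(\gamma\delta))$.*

The algorithm and its analysis are in **Appendix C**. The server learns each client's two masses, and values and slopes of its risk. It receives no records.

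## 5 Consequences

This paper is theoretical and reports no experiments. The theorems answer four research questions (RQ).

**RQ1: Do local and global constraints suffice?** They never do in a heterogeneous federation with $n\ge3$, since $n+1<2n-1$. With five clients, as in the main experiments of Zhang et al. (2025a), the 15 singletons and pairs certify a factor $2.2$ for equal sizes and $7$ for arbitrary sizes.

**RQ2: How does the number of constraints scale?** Theorems 1 and 3 give the following regimes.

| Imbalance | Factor | $K(n,\kappa,\Lambda)$ |
|---|---|---|
| any $\kappa$ | $\Lambda=1$ | $2^{\Theta(n)}$ |
| $\kappa\le\varepsilon\sqrt n$ | $\Lambda=1+\varepsilon\le2$ | $n^{\Theta(\kappa/\varepsilon)}$ |
| $\kappa\le n^{0.49}$ | $2\le\Lambda\le\kappa$ | $n^{\Theta(\kappa/\Lambda)}$ |
| $\kappa<\infty$ | $\Lambda\ge6\kappa+7$ | exactly $2n-1$ |
| $\kappa\ge n$ | any $\Lambda$ | $n^{\Theta(1)}e^{\Theta(n/\Lambda^2)}$ |

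Clients of comparable size therefore have short certificates, however different their demographics are.

**RQ3: What can polynomially many constraints achieve?** Fix a budget $n^d$ with $d\ge4$, and let $n$ be large. For unrestricted sizes, the best factor is $\Theta_d(\sqrt{n/\log n})$. For $\kappa\le n^{0.49}$ it is $\Theta_d(\kappa)$. In that range, no polynomial budget improves on the anchor family by more than a constant in the worst case.

**RQ4: How restrictive is coalition fairness?** In a heterogeneous federation, inequality (3) below shows that $\mathcal M\le\delta$ forces
$$\max_cs_c-\min_cs_c\le6(\kappa+1)\,\delta\,\frac{\sqrt\omega+1}{\sqrt\omega-1}.$$
Two demographically different clients thus tie together the acceptance rates of all clients. This can cost accuracy when base rates differ.

## 6 Conclusion

We determined, up to a constant in the exponent, how many linear constraints extend local and global fairness to every coalition. We also showed that an adaptive server avoids the exponential cases.

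The factor between $n$ and $n^3$ in Theorem 1 remains open. Its constants, and the degree of the polynomial in Theorem 4, are large and not optimized. We did not study errors in estimating the masses and scores.

## Appendix A: Discussion on Coalition Fairness

### A.1 Basic properties

Every functional $L$ in a certificate is a linear function of the rates. Indeed, $L$ vanishes on constants. If a bounded function $g$ has zero rates, then $\mathcal M(\frac12+tg)=0$ for small $t$, so $L(g)=0$.

Shifting and scaling then extends Definition 1 to all $(r,s)\in\mathbb R^{2n}$. From now on we allow arbitrary real rates. The normalization of the masses is also irrelevant.

Identify sets with their indicator vectors. For $w,w'\in\mathbb R^n$, define
$$Q(w)=\Big(\sum_cp_cr_cw_c\Big)\langle q,w\rangle-\Big(\sum_cq_cs_cw_c\Big)\langle p,w\rangle,$$
$$B(w,w')=Q(w+w')-Q(w)-Q(w').$$
Then $B$ is bilinear, $B(w,w)=2Q(w)$, and $Q(S)=p(S)q(S)\mathscr D_S$. Moreover,
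$$Q(w)=0\quad\text{whenever}\quad\langle p,w\rangle=\langle q,w\rangle=0.\tag{1}$$

**Lemma 1.** *If the imbalance is at most $\kappa$, then $\sum_{c\in S}p_cq_c\le\frac{\kappa}{\kappa+|S|-1}\,p(S)q(S)$.*

*Proof.* The function $xy/(x+y)$ is concave and homogeneous on the positive quadrant, hence superadditive. With $b=\max_{c\in S}(p_c+q_c)$,
$$\sum_{c\in S}p_cq_c\le b\sum_{c\in S}\frac{p_cq_c}{p_c+q_c}\le\frac{b\,p(S)q(S)}{p(S)+q(S)}.$$
Finally, $p(S)+q(S)\ge b+(|S|-1)b/\kappa$. ∎

### A.2 Examples

A **star** has one hub and $n-1$ small clients with identical masses. The hub's two masses are $\alpha$ and $\beta$ times the corresponding masses of a small client. We use two stars, with parameters $k_0\ge1$, $1\le\kappa<\infty$ and $0<\zeta<1$.

| | Small client | Hub | $\alpha$ | $\beta$ | Imbalance |
|---|---|---|---|---|---|
| Star I | $(2,1)$ | $k_0(1,2)$ | $k_0/2$ | $2k_0$ | $k_0$ |
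| Star II | $(1-\zeta^2,\zeta^2)$ | $\kappa(1-\zeta,\zeta)$ | $\kappa/(1+\zeta)$ | $\kappa/\zeta$ | $\kappa$ |

### A.3 Proof of Theorem 2

Let $|S|=t>j$, and let $J$ be a uniformly random $j$-subset of $S$. Comparing diagonal and off-diagonal coefficients shows that every quadratic form $G$ satisfies
$$G(S)=\frac{t(t-1)}{j(j-1)}\,\mathbb E\,G(J)-\frac{t-j}{j-1}\sum_{c\in S}G(\{c\}).$$
Apply this first to $Q$, and then to $w\mapsto\langle p,w\rangle\langle q,w\rangle$:
$$\begin{aligned}|Q(S)|&\le\mathcal M_j\Big[\frac{t(t-1)}{j(j-1)}\,\mathbb E\,[p(J)q(J)]+\frac{t-j}{j-1}\sum_{c\in S}p_cq_c\Big]\\&=\mathcal M_j\Big[p(S)q(S)+2\,\frac{t-j}{j-1}\sum_{c\in S}p_cq_c\Big].\end{aligned}$$
By Lemma 1,
$$|\mathscr D_S|\le\Big(1+\frac{2\kappa(t-j)}{(j-1)(\kappa+t-1)}\Big)\mathcal M_j.$$
The factor increases with $t$, which proves the bound.

For sharpness, take Star II with zero rates on the small clients. Give the hub the rates $r=-2(\kappa+j-1)/(j-1)$ and $s=r+1$. Coalitions without the hub have disparity zero. As $\zeta\to0$, the disparity of the hub together with $t$ small clients tends to
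$$\frac{\kappa r}{\kappa+t}-s=-1+\frac{2t(\kappa+j-1)}{(j-1)(\kappa+t)}.$$
This increases with $t$. It equals $-1$ at $t=0$, equals $1$ at $t=j-1$, and equals $\Gamma$ at $t=n-1$. Hence $\mathcal M/\mathcal M_j\to\Gamma$. The case $\kappa=\infty$ follows by a further limit. ∎

### A.4 Proof of Theorem 3

Let $\delta$ be the largest absolute disparity in the anchor family, and put $\tau=(\sqrt\omega-1)/(\sqrt\omega+1)>0$. Every coalition satisfies
$$\mathscr D_S=\sum_{c\in S}\frac{p_c}{p(S)}\mathscr D_{\{c\}}+\sum_{c\in S}\Big(\frac{p_c}{p(S)}-\frac{q_c}{q(S)}\Big)s_c.\tag{2}$$
The first sum is at most $\delta$ in absolute value.

**1) The rates are close.** The odds in an anchor pair $S=\{c,d\}$ differ by a factor of at least $\sqrt\omega$. Together with Lemma 1, this gives
$$\Big|\frac{p_c}{p(S)}-\frac{q_c}{q(S)}\Big|=\frac{|p_cq_d-p_dq_c|}{p_cq_d+p_dq_c}\cdot\frac{p_cq_d+p_dq_c}{p(S)q(S)}\ge\frac{\tau}{\kappa+1}.$$
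By (2), $|s_c-s_d|\le2(\kappa+1)\delta/\tau$. Any two clients are joined by a path of at most three anchor pairs, so
$$\max_cs_c-\min_cs_c\le6(\kappa+1)\delta/\tau.\tag{3}$$

**2) The two weightings are close.** For $\emptyset\ne U\subsetneq S$, put $x=p(U)/p(S)$ and $y=q(U)/q(S)$. Let $e_1=\sqrt{x(1-y)}$ and $e_2=\sqrt{y(1-x)}$.

The ratio $e_1^2/e_2^2$ is the odds of $U$ divided by the odds of $S\setminus U$, so it is at most $\omega$. Also $e_1+e_2\le1$ by Cauchy–Schwarz. Thus
$$x-y=(e_1+e_2)^2\,\frac{e_1-e_2}{e_1+e_2}\le\tau.$$
The two weightings in (2) are therefore within total variation distance $\tau$. By (3), the second sum in (2) is at most $6(\kappa+1)\delta$ in absolute value. Hence $\mathcal M\le(6\kappa+7)\delta$.

**3) Minimality.** By (3), $\mathcal M=0$ only when all $2n$ rates are equal. The functionals of any certificate therefore have a one-dimensional common kernel in $\mathbb R^{2n}$. There must be at least $2n-1$ of them. ∎

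## Appendix B: Proof of Theorem 1

We begin with three known results.

**Lemma 2** (Awerbuch and Kleinberg 2004). *A finite set $V\subset\mathbb R^d$ has at most $d$ members of which every member of $V$ is a linear combination with coefficients in $[-1,1]$.*

To find them, choose a basis of the span with maximal volume and apply Cramer's rule.

**Lemma 3** (Haussler and Welzl 1987). *Let $\mu$ be a finitely supported probability measure on $\mathbb R^n$, and let $0<\epsilon\le\frac12$. Some $O((n/\epsilon)\log(1/\epsilon))$ points of its support meet every closed halfspace of measure at least $\epsilon$.*

**Lemma 4** (Bennett 1962). *Let $Z$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with $\operatorname{Var}Z\le V$. For $z>0$,*
$$P(|Z|\ge z)\le2\exp\Big(-\frac z{2b}\log\Big(1+\frac{bz}V\Big)\Big).$$

We need three further lemmas.

**Lemma 5 (Scales).** *There are at most $n^2$ pairs $(\bar p,\bar q)$, called scales, such that every coalition $S$ has a scale with $p(S)\le\bar p\le2p(S)$ and $q(S)\le\bar q\le2q(S)$.*

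*Proof.* Sort so that $p_1\le\dots\le p_n$, and let $\bar p$ range over the prefix sums. Let $p_1+\dots+p_l$ be the first prefix sum that reaches $p(S)$. Then $l\le\max S$, so $p_l\le p(S)$, and this prefix sum is at most $2p(S)$. Treat $q$ in the same way. ∎

**Lemma 6 (Polarization).** *Suppose the nonempty sets among $R\cup T$, $R\cap T$, $R\setminus T$ and $T\setminus R$ have absolute disparity at most $\delta$. Then $|B(R,T)|\le2\delta\,p(R\cup T)\,q(R\cup T)$.*

*Proof.* Expanding by bilinearity gives
$$B(R,T)=Q(R\cup T)+Q(R\cap T)-Q(R\setminus T)-Q(T\setminus R).$$
The last three sets partition the first. Their products $p(\cdot)q(\cdot)$ therefore sum to at most $p(R\cup T)q(R\cup T)$. ∎

**Lemma 7 (Sparsifying linear sums).** *Let $m\in(0,\infty)^n$, $j\in[n]$ and $0<\theta\le\frac12$. Put $H=6j\theta\log(1+\theta n/j)$. There is a family $\mathcal F$ of $O(ne^{16H})$ sets $R$, each with $m(R)\le24$, such that*
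$$|y(S)|\le\frac8\theta\max_{R\in\mathcal F}|y(R)|$$
*for all $y\in\mathbb R^n$ and all $S$ with $|S|\le j$ and $m(S)\le1$.*

*Proof.* Let $\xi\in\{-1,0,1\}^n$ have independent coordinates with
$$P(\xi_c=1)=P(\xi_c=-1)=\pi_c:=\frac1{2+nm_c}.$$
Then $\mathbb E\sum_cm_c|\xi_c|\le2$. Call a vector $\xi$ *light* if $\sum_cm_c|\xi_c|\le24$.

Apply Lemma 3, with $\epsilon=2^{-8}e^{-8H}$, to the law of $\xi$ conditioned on being light. Let $\mathcal F$ consist of the positive and negative supports of the resulting points, and all singletons with $m_c\le1$. This family has the stated size.

Fix $y$ and $S$. We may assume $y(S)>0$. We may also assume $y_c>0$ on $S$, since deleting the other elements does not decrease $y(S)$. Put $\sigma=y(S)$. If $y_c\ge\theta\sigma/8$ for some $c\in S$, a singleton suffices, so suppose there is no such $c$.

*Tilting towards $S$.* Independently of $\xi$, form $G\subseteq S$ by including each element independently with probability $\theta$. Obtain $\xi'$ from $\xi$ by setting the coordinates in $G$ to 1.

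The sum $y(G)$ has mean $\theta\sigma$ and variance at most $\theta^2\sigma^2/8$. By Chebyshev's inequality, $y(G)\ge\theta\sigma/2$ with probability at least $1/2$. Given $G$, the variable $\langle y,\xi'\rangle-y(G)$ is symmetric. Hence $\langle y,\xi'\rangle\ge\theta\sigma/2$ with probability at least $1/4$.

Also $\mathbb E\sum_cm_c|\xi'_c|\le3$, so $\xi'$ fails to be light with probability at most $1/8$. Thus the set
$$\mathcal E=\{v:\ v\text{ is light and }\langle y,v\rangle\ge\theta\sigma/2\}$$
satisfies $P(\xi'\in\mathcal E)\ge1/8$.

*Undoing the tilt.* Both laws are product measures, and they differ only on $S$. For $c\in S$, the two Kullback–Leibler divergences between the coordinate laws sum to
$$\theta(1-\pi_c)\log\Big(1+\frac{\theta}{\pi_c(1-\theta)}\Big)\le\theta\log(1+4\theta+2\theta nm_c).$$
Sum over $S$, pad to $j$ terms using zero weights, and apply Jensen's inequality:
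$$\mathrm{KL}(\xi'\,\|\,\xi)\le j\theta\log(1+4\theta+2\theta n/j)\le j\theta\log(1+6\theta n/j)\le H.$$
By data processing,
$$P(\xi'\in\mathcal E)\log\frac1{P(\xi\in\mathcal E)}\le H+\log2.$$
Therefore $P(\xi\in\mathcal E)\ge\epsilon$, and conditioning on lightness can only increase this probability. So one of the chosen points lies in $\mathcal E$. Its positive or its negative support $R$ has $|y(R)|\ge\theta\sigma/4$. ∎

**Proof sketch.** At each scale, (1) expresses $Q$ through two linear functions of the coalition. Lemma 7 sparsifies these functions, and Lemma 6 converts the result back into disparities. The lower bounds test a certificate against random rates on the two stars.

We repeatedly use $\log(1+tx)\le t\log(1+x)$ for $t\ge1$ and $x\ge0$.

**1) Upper bound.** Let $j=\min\{n,\lceil2k\rceil+1\}$, so that $j\ge2$ and $k\le j\le4k$. If $j<n$, then $k=\kappa\Lambda/(\Lambda-1)$, and the constant of Theorem 2 satisfies $\Gamma\le1+\kappa/k=2-1/\Lambda$. In every case,
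$$\mathcal M\le\min\{\Lambda,2\}\,\mathcal M_j.\tag{4}$$

Put $C_1=32\cdot10^4$. If $\Lambda<2C_1$, take all coalitions of size at most $j$. By (4) they form a $\Lambda$-certificate. The logarithm of their number is at most
$$j\log(en/j)\le8k\log(1+n/k)\le8\Lambda^2E=O(E).$$

Now let $\Lambda\ge2C_1$, and set $\theta=C_1/\Lambda$. For each scale, define
$$\mathcal W=\{S:\ |S|\le j,\ p(S)\le\bar p,\ q(S)\le\bar q\},\qquad m_c=\frac12\Big(\frac{p_c}{\bar p}+\frac{q_c}{\bar q}\Big).$$
Then $m(S)\le1$ on $\mathcal W$. Apply Lemma 2 to the vectors $(p(S),q(S))$, $S\in\mathcal W$. It gives sets $T_1,T_2\in\mathcal W$, where we add the empty set if fewer than two are needed. Let $\mathcal F$ be the family from Lemma 7.

For every scale, every $R\in\mathcal F$ and $i=1,2$, include in the certificate the nonempty sets among
$$R\cup T_i,\quad R\cap T_i,\quad R\setminus T_i,\quad T_i\setminus R.$$
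This choice does not involve the rates. It uses $O(n^3e^{16H})$ coalitions, and $H\le24C_1^2E$.

Suppose all these coalitions have absolute disparity at most $\delta$, and fix a scale. Since $m(R\cup T_i)\le25$, the AM–GM inequality gives $p(R\cup T_i)q(R\cup T_i)\le625\,\bar p\bar q$. By Lemma 6, $|B(R,T_i)|\le1250\,\delta\bar p\bar q$. Lemma 7 with $y_c=B(\{c\},T_i)$ now yields
$$|B(S,T_i)|\le b:=10^4\,\delta\bar p\bar q/\theta\qquad\text{for all }S\in\mathcal W.\tag{5}$$

Let $S\in\mathcal W$. By the choice of $T_1,T_2$, there is a vector $w=\lambda_1\mathbf 1_{T_1}+\lambda_2\mathbf 1_{T_2}$ with $|\lambda_i|\le1$ such that $\mathbf 1_S-w$ is orthogonal to $p$ and $q$. By (1), $Q(\mathbf 1_S-w)=0$, that is,
$$Q(S)=B(S,w)-\tfrac12B(w,w).$$
Apply (5) to $S$, $T_1$ and $T_2$. Each of the two terms is at most $2b$ in absolute value, so $|Q(S)|\le4b$.

For any coalition of size at most $j$, use the scale given by Lemma 5. It has $\bar p\bar q\le4p(S)q(S)$, so $\mathcal M_j\le16\cdot10^4\,\delta/\theta$. By (4), $\mathcal M\le\Lambda\delta$.

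**2) Certificates on a star.** The bound $K\ge2n-1$ follows from Theorem 3, applied to a heterogeneous federation with equal sizes.

For the other bound, take either star and put $N=n-1$. Give the hub zero rates, and give small client $c$ the rates $r_c=s_c=x_c$. Coalitions without the hub have disparity zero, so
$$\mathcal M(x)=\max_{T\subseteq[N]}g(|T|)\,|x(T)|,\qquad g(t)=\frac1{\alpha+t}-\frac1{\beta+t}.$$
On these rates, each functional of a certificate has the form $\langle f,x\rangle$. Take $x=\operatorname{sign}f$ on a set $U$ and $x=0$ elsewhere. Since $0\le g(t)\le1/(\alpha+t)$,
$$\sum_{c\in U}|f_c|\le\frac{|U|}{\alpha+|U|}.\tag{6}$$
In particular, $\|f\|_1\le1$ and $\|f\|_\infty\le1/\alpha$.

Put $k_0=\min\{\kappa,n\}$, so that $k_0\le k$.

**3) Lower bound when $k\le68000\,k_0$.** Let
$$E_0=\frac{k_0}\Lambda\log\Big(1+\frac n{k_0\Lambda}\Big)\ge\frac E{68000}.$$
If $k_0<32$, then $E_0\le32\log(2n-1)$, and the bound $K\ge2n-1$ suffices.

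Otherwise use Star I. Let the $x_c$ be independent, equal to $1$ and to $-1$ with probability $k_0/(2n)$ each, and zero otherwise. The number of coordinates equal to 1 is binomial with mean at least $k_0/4\ge8$. By Chebyshev's inequality, it is at least $k_0/8$ with probability at least $1/2$.

On that event, let $T$ consist of $\lceil k_0/8\rceil$ such coordinates. For $t\le k_0$,
$$g(t)=\frac{3k_0}{(k_0+2t)(2k_0+t)}\ge\frac1{3k_0}.$$
Hence $\mathcal M(x)\ge1/24$, and some functional must satisfy $|\langle f,x\rangle|\ge1/(24\Lambda)$.

For a fixed $f$, (6) lets us apply Lemma 4 with $b=2/k_0$ and $V=2/n$:
$$P\Big(|\langle f,x\rangle|\ge\frac1{24\Lambda}\Big)\le2\exp\Big(-\frac{k_0}{96\Lambda}\log\Big(1+\frac n{24k_0\Lambda}\Big)\Big)\le2e^{-E_0/2304}.$$
A union bound gives $K\ge\frac14e^{E_0/2304}$.

**4) Lower bound when $k>68000\,k_0$.** In this case $k_0=\kappa$ and $\Lambda<2$. Put $t=\lfloor k/4000\rfloor$. Then
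$$t\ge16\kappa,\qquad t/N\le1/2000,\qquad\Lambda-1\le2\kappa/k\le\kappa/t.$$
Use Star II, where $\kappa/2\le\alpha\le\kappa$. As $\zeta\to0$, we have $tg(t)\to t/(\kappa+t)>1-\kappa/t$. Fix $\zeta$ with $tg(t)\ge1-\kappa/t$.

Every $t$-set $U\subseteq[N]$ has $\mathcal M(\mathbf 1_U)\ge1-\kappa/t$. So some functional *covers* $U$, meaning that $\sum_{c\in U}|f_c|\ge1-2\kappa/t$.

Suppose that $f$ covers both $U_0$ and $U$. Since $\|f\|_1\le1$, we have $\sum_{c\in U\cap U_0}|f_c|\ge1-4\kappa/t$. By (6),
$$|U\cap U_0|\ge\frac{\alpha t}{4\kappa}-\alpha\ge\frac t8-\kappa\ge\frac t{16}.$$
Put $l=\lceil t/16\rceil$. The fraction of $t$-sets that meet a fixed $U_0$ in at least $l$ elements is at most
$$\binom tl\Big(\frac tN\Big)^l\le\Big(\frac{16et}N\Big)^l\le\Big(\frac tN\Big)^{t/32},$$
where we used $(16e)^2<2000$. Hence $K\ge(N/t)^{t/32}$. Since $t\ge k/8000$ and $N/t\ge1+n/k$, this gives $\log K\ge E/256000$. ∎

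## Appendix C: Algorithm and Analysis

### C.1 Finding an almost worst coalition (Theorem 4, part 1)

Put $\zeta=1/\lceil1056n^2/\varepsilon\rceil$ and $z_c=(p_c,q_c,p_cr_c,q_cs_c)$.

**Algorithm 1.** For each scale $(\bar p,\bar q)$ from Lemma 5:

1. Keep the clients with $p_c\le\bar p$ and $q_c\le\bar q$. Skip the scale if there are none.
2. Apply Lemma 2, by enumeration, to their vectors $z_c$. This gives kept clients $c_1,\dots,c_d$, with $d\le4$, such that $z_c=\sum_i\lambda_{ci}z_{c_i}$ and $|\lambda_{ci}|\le1$.
3. Round each $\lambda_{ci}$ down to a multiple of $\zeta$.
4. Process the kept clients one at a time. Store one nonempty coalition for each attainable sum of rounded coefficient vectors.

Return the stored coalition with the largest absolute disparity.

There are at most $(2n/\zeta+1)^4$ sums per scale, so the running time is polynomial.

Assume $\mathcal M>0$, as otherwise any coalition works. Let $S^*$ attain $\mathcal M$, and consider its scale. All members of $S^*$ are kept, so some stored coalition $S$ has the same rounded sum. Writing $\lambda_i(S)=\sum_{c\in S}\lambda_{ci}$, we have
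$$|\lambda_i(S)|,\ |\lambda_i(S^*)|\le n,\qquad|\lambda_i(S)-\lambda_i(S^*)|\le n\zeta.$$

The value $Q(w)$ depends only on $\sum_cw_cz_c$. Therefore
$$Q(S)=\frac12\sum_{i,l}B(\{c_i\},\{c_l\})\,\lambda_i(S)\lambda_l(S),$$
and likewise for $S^*$. By Lemma 6, each coefficient $B(\{c_i\},\{c_l\})$ is at most $8\mathcal M\bar p\bar q$ in absolute value. This bound is what makes the rounding error multiplicative:
$$|Q(S)-Q(S^*)|\le128\,n^2\zeta\,\mathcal M\bar p\bar q\le512\,n^2\zeta\,|Q(S^*)|.$$
Also $p(S)\le p(S^*)+4n\zeta\bar p\le(1+8n\zeta)p(S^*)$, and the same holds for $q$. Consequently,
$$|\mathscr D_S|\ge\frac{1-512n^2\zeta}{(1+8n\zeta)^2}\,\mathcal M\ge(1-528n^2\zeta)\,\mathcal M\ge\frac{\mathcal M}{1+\varepsilon}.\qquad∎$$

### C.2 Post-processing (Theorem 4, part 2)

Given its rate, the risk of a cell is minimized by accepting the highest scores and randomizing at the threshold. This minimum is a convex piecewise linear function of the rate, and the client can compute its value and a slope.

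Let $\Phi:[0,1]^{2n}\to[0,1]$ be the resulting total risk. Then $\mathcal R^*(\delta)$ is the minimum of $\Phi$ on
$$\mathcal P=\{v\in[0,1]^{2n}:\mathcal M(v)\le\delta\}.$$
The set $\mathcal P$ contains the cube of side $\delta$ centered at $\frac12\mathbf 1$. Let $v^*$ be a minimizer, and put $\mathcal P_\gamma=(1-\gamma)v^*+\gamma\mathcal P\subseteq\mathcal P$. This set has volume at least $(\gamma\delta)^{2n}$, and $\Phi\le\mathcal R^*(\delta)+\gamma$ on it.

**Algorithm 2.** The server runs the central-cut ellipsoid method, starting from a ball around the unit cube. At a center $v$:

1. If $v$ is outside the cube, cut along a violated facet.
2. Otherwise run Algorithm 1. If the returned coalition has $|\mathscr D_S(v)|>\delta$, cut along that constraint.
3. Otherwise record $v$, which satisfies $\mathcal M(v)\le(1+\varepsilon)\delta$. Obtain $\Phi(v)$ and a subgradient from the clients, and cut along the subgradient. If the subgradient is zero, stop, since $v$ minimizes $\Phi$.

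Return the recorded point with the least risk.

We use the following fact (Grötschel, Lovász and Schrijver 1988, §3.2). In dimension $d$, with polynomial precision, each step retains all points that are not cut and multiplies the volume by $e^{-\Omega(1/d)}$.

After $O(n^2\log(n/(\gamma\delta)))$ steps, some point $v'\in\mathcal P_\gamma$ must therefore have been cut. Cuts of the first two kinds preserve $\mathcal P$. So $v'$ was cut at a recorded point $v$, and
$$\Phi(v)\le\Phi(v')\le\mathcal R^*(\delta)+\gamma.\qquad∎$$

### C.3 Hardness (Theorem 4, part 3)

A violating coalition is a witness that $\mathcal M>\delta$, so the problem is in coNP.

It is NP-complete to decide whether nonzero integers $w_1,\dots,w_n$ have a nonempty subset with sum zero: append the negated target to an instance of Subset Sum. Put $W=\sum_c|w_c|$, and take the unnormalized masses and the rates
$$p_c=2W+w_c,\qquad q_c=2W-w_c,\qquad r_c=1-\frac{q_c}{4p_c},\qquad s_c=\frac{p_c}{4q_c}.$$
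The imbalance is 1. All odds lie in $[\frac13,3]$, so the rates lie in $[0,1]$, and
$$\mathscr D_S=1-\frac14\Big(\frac{q(S)}{p(S)}+\frac{p(S)}{q(S)}\Big)=\frac12-\frac{w(S)^2}{p(S)q(S)}\ge\frac16.$$
Let $\delta=\frac12-(2Wn)^{-2}$. Since $p(S)q(S)\le(2Wn)^2$, we have $\mathcal M\le\delta$ exactly when no nonempty subset sums to zero. This proves coNP-hardness.

For the last claim, let $X=Y$, and let the base rate of each cell be the rate defined above. If no subset sums to zero, then $\mathcal R^*(\delta)=0$.

Otherwise, every classifier with $\mathcal M\le\delta$ differs from the base rate by at least $\frac12(2Wn)^{-2}$ on some cell. Each cell has probability at least $1/(4n)$, so its risk is at least $1/(32W^2n^3)$. An algorithm with $\varepsilon=0$ and $\gamma=1/(64W^2n^3)$ would distinguish the two cases in polynomial time. ∎
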